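# Packing balls yields a PTAS for stable k-Median and k-Means Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Awasthi, Blum and Sheffet proved that k-median in finite metrics and k-means in Euclidean spaces admit a PTAS whenever merging one optimal cluster into another raises the cost by a factor $1+\alpha$, for some constant $\alpha>0$. We give a short, self-contained proof of their theorem. Each point receives a radius, and one greedy pass selects balls that lie far apart. On any instance, the number of selected balls exceeds k by at most a constant. On a stable instance, all but a constant number of optimal clusters nearly coincide with a selected ball enlarged tenfold. One argument covers both objectives, and it needs no constant-factor approximation as a starting point. Sampling points in proportion to their squared radii gives the faster randomized scheme for k-means as well.**

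## 1. Introduction

In k-median and k-means clustering we choose k centers for n data points, so as to minimize the sum of the distances, or of the squared distances, from the points to their nearest centers. When k is part of the input, neither problem has a PTAS unless $\mathsf P=\mathsf{NP}$. This has led to the study of instances in which the clusters are pronounced. Ostrovsky et al. [14] assume that $k-1$ centers cost much more than k do. Balcan et al. [4] assume that every near-optimal solution is close to a target clustering.

Awasthi, Blum and Sheffet [2] obtained a PTAS under a common weakening of these assumptions (for the second, when the target clusters are large), which they call being *β-distributed*. Their theorem has three parts:

- a $(1+\epsilon)$-approximation for k-median in time $n^{O(1/(\beta\epsilon))}k^{O(1/\beta)}$;
- a deterministic PTAS for Euclidean k-means;
- a randomized PTAS for Euclidean k-means in time $n^{O(1)}(k\log n)^{\mathrm{poly}(1/\epsilon,1/\beta)}$.

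We reprove all three, under the same hypothesis and within the same time bounds.

The algorithm of [2] guesses the centers of the few expensive clusters. It then sweeps through the possible cluster sizes, extracting connected components and deleting points as it goes. The analysis must control how far a component spreads and what earlier deletions have destroyed, and it counts spurious components by cases. The randomized version interleaves sampling with the deletions and maintains three invariants across scales.

The main alternative proof we know of is due to Cohen-Addad and Schwiegelshohn [8]. They show that local search with swaps of size $O(\epsilon^{-3}\beta^{-1})$ is a PTAS for k-median, even under a somewhat weaker hypothesis, and they treat k-means similarly. Their algorithm is very easy to state. Its analysis starts from the constant-factor guarantee for local search [1], sorts the optimal clusters into five types, and then bounds the cost of several reassignments. It does not give the third part of the theorem. Recent work on instances with subconstant stability [6], [7] also starts from local search. For the third part, Goyal, Jaiswal and Kumar [10] removed the $\log n$ from the base of the power. They use $D^2$-sampling from a constant-factor solution, and rely on the algorithm and analysis of [2] as a subroutine.

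Our proof uses single balls, whose radii are computed once from the whole input. It consists of three short claims: few balls are selected, each cheap cluster nearly equals an enlarged ball, and most of a cluster suffices to find a good center for it. One more lemma gives the randomized scheme. There are no components, deletions or local optima to analyze, and we use no outside result.

The ingredients have earlier sources. From [2] we keep the division into cheap and expensive clusters, the inner ring of a cluster, the inverse relation between size and radius, and the charging of surplus candidates to the optimum. Our radius and greedy pass are a variant of the facility location algorithm of Mettu and Plaxton [13], and are in the spirit of the Vitali covering lemma. Bădoiu et al. [3] related such radii to ball sizes, and their sum to the facility location cost. Our sampling distribution resembles sensitivity sampling [12], which is studied on stable instances in [5]. What we add is the observation that, on a β-distributed instance, these radii reveal the scale of each cheap cluster well enough to read the cluster off as one ball.

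Section 2 fixes notation and Section 3 relates the stability conditions. Section 4 gives the algorithm and settles k-median. Section 5 settles k-means, and Section 6 closes with a short discussion.

## 2. Notation and Preliminaries

Let $S$ be the set of $n$ data points and $d$ the distance. For k-median, centers are chosen from $S$ and we put $p=1$. For k-means, $S\subset\mathbb R^{\mathsf{dim}}$, centers are arbitrary points of the space, and we put $p=2$. We assume $2\le k<n$, since the other cases are trivial, and $0<\epsilon\le1$. Running times count arithmetic operations.

We write $B(a,r)=\{x\in S: d(x,a)\le r\}$. For nonempty $A\subseteq S$, let $\mathrm{cost}(A,a)=\sum_{x\in A}d^p(x,a)$, and let $\mu(A)$ be a center that minimizes it. For k-median we find $\mu(A)$ by trying all of $S$. For k-means it is the mean of $A$, and expanding the square gives

$$\mathrm{cost}(A,a)=\mathrm{cost}(A,\mu(A))+|A|\,\|a-\mu(A)\|^2. \tag{1}$$

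Fix an optimal solution, with clusters $C_1^*,\dots,C_k^*$ and centers $c_i^*=\mu(C_i^*)$, in which every point is assigned to a nearest center. Put $\mathsf{OPT}_i=\mathrm{cost}(C_i^*,c_i^*)$ and $\mathsf{OPT}=\sum_i\mathsf{OPT}_i$. A center $a$ is *good* for $C_i^*$ if $\mathrm{cost}(C_i^*,a)\le(1+\epsilon)\mathsf{OPT}_i$. Our task is to find at most k centers that include a good one for every optimal cluster.

We will need a value $v$ with

$$\mathsf{OPT}\le v\le2\,\mathsf{OPT}. \tag{2}$$

Following Gonzalez [9], pick $k+1$ data points one at a time, each as far as possible from those already picked. Let $\Delta$ be the distance from the last point to the set of the first k. Using the first k as centers shows that $\mathsf{OPT}\le n\Delta^p$. If $\Delta=0$ we are done, so assume $\Delta>0$. The $k+1$ points are pairwise at least $\Delta$ apart and two of them share an optimal cluster, so $\mathsf{OPT}\ge(\Delta/2)^p$. Hence one of the values $v=2^j(\Delta/2)^p$, for $0\le j\le\lceil\log_2 4n\rceil$, satisfies (2). All our algorithms try each of these values and return the cheapest solution found.

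## 3. Stability Properties

The definitions and implications in this section come from [2]. We include the proofs for completeness.

**Definition 3.1.** *An instance is $(1+\alpha)$* weakly deletion-stable *if, for all $i\ne j$, reassigning all of $C_i^*$ to $c_j^*$ gives a solution of cost greater than $(1+\alpha)\mathsf{OPT}$.*

**Definition 3.2.** *An instance is* β-distributed *if $d^p(x,c_i^*)\ge\beta\,\mathsf{OPT}/|C_i^*|$ for every $i$ and every data point $x\notin C_i^*$.*

Decreasing β only weakens the condition, so we take $0<\beta\le1$. As in [2], the algorithm is given β.

### A. ORSS-Separability and BBG-Stability

An instance is $(1+\alpha)$-*ORSS separable* [14] if every solution with $k-1$ centers costs more than $(1+\alpha)\mathsf{OPT}$. It is $(1+\alpha,\delta)$ *approximation-stable* [4] if every partition into k possibly empty parts, of cost at most $(1+\alpha)\mathsf{OPT}$, is δ-close to a fixed target k-clustering. Here δ-close means that some matching of the parts to the target clusters misplaces at most $\delta n$ points.

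**Claim 3.3.** *An instance is $(1+\alpha)$ weakly deletion-stable if it is $(1+\alpha)$-ORSS separable, or if it is $(1+\alpha,\delta)$ approximation-stable and every target cluster has more than $\delta n$ points.*

*Proof:* The solution in Definition 3.1 uses $k-1$ centers, which settles the first case. In the second case, its empty part is matched to some target cluster, all of whose points are then misplaced. So the solution is not δ-close, and it must cost more than $(1+\alpha)\mathsf{OPT}$. ∎

### B. From Weak Deletion-Stability to β-distributed Instances

**Claim 3.4.** *A $(1+\alpha)$ weakly deletion-stable instance is β-distributed for every $\beta\le\alpha/2^p$.*

*Proof:* Let $x\in C_j^*$ with $j\ne i$. Since $d(x,c_j^*)\le d(x,c_i^*)$, we have $d(c_i^*,c_j^*)\le2d(x,c_i^*)$. Reassigning $C_i^*$ to $c_j^*$ adds at most $|C_i^*|\,d^p(c_i^*,c_j^*)$ to the cost, by the triangle inequality if $p=1$ and by (1) if $p=2$. Therefore $\alpha\,\mathsf{OPT}<2^p|C_i^*|\,d^p(x,c_i^*)$. ∎

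## 4. A PTAS for β-distributed k-Median Instances

The algorithm and its proof of correctness apply to both values of $p$, and Section 5 will use them unchanged. Put

$$\lambda=\frac{\beta v}{2000},\qquad m=\left\lceil\frac{8000}{\beta\epsilon}\right\rceil .$$

In proving correctness we assume (2), so that $\beta\,\mathsf{OPT}/2000\le\lambda\le\beta\,\mathsf{OPT}/1000$. Call $C_i^*$ *cheap* if $\mathsf{OPT}_i\le\epsilon\lambda/4$, and *expensive* otherwise. At most $m$ clusters are expensive.

For a threshold $\tau>0$, define the *radius* of a data point $x$ by

$$r_\tau(x)=\min\{r>0:\ r^p\,|B(x,r)|\ge\tau\}.$$

The minimum exists and is easy to compute. If $d_1\le\dots\le d_n$ are the distances from $x$ to the data points, it equals $\min_j\max\{d_j,(\tau/j)^{1/p}\}$.

**Algorithm Intuition:** The ball of radius $r_\lambda(x)$ around $x$ costs the optimum more than λ unless an optimal center is nearby. So at most $k+O(1/\beta)$ such balls can lie far apart from one another. Now consider a cheap cluster $C$ at the scale $\rho=(\lambda/|C|)^{1/p}$. Nearly all of $C$ lies within ρ of its center, and no point of another cluster comes close. The points near the center therefore have radius about ρ, and a constant multiple of any one of their balls recovers nearly all of $C$ and nothing else.

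### A. Clustering by Packing Balls

The algorithm appears in Figure 1. It takes the centers of the expensive clusters from a finite *pool* $P$ of centers. A pool is *complete* if it contains a good center for every optimal cluster. For k-median, $P=S$ is complete.

> 1) **Radius Stage:** Compute $r(x)=r_\lambda(x)$ for every $x\in S$.
>
> 2) **Packing Stage:** Start with $Q=\emptyset$ and scan $S$ in nondecreasing order of radius. Add $x$ to $Q$ unless some $y\in Q$ has $d(x,y)\le4r(x)$. If in the end $|Q|>k+2000/\beta$, discard this value of $v$. Otherwise put $T_y=B(y,10r(y))$ for each $y\in Q$.
>
> 3) **Exchange Stage:** Start from the list of centers $(\mu(T_y))_{y\in Q}$. Try all ways of removing at most $2m$ entries and adding at most $m$ members of $P$. Among the results that have between 1 and k centers, output the cheapest, if there is one.

Figure 1. The algorithm for both objectives, given a value $v$ and a pool $P$.

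We begin by bounding the size of $Q$. This step does not use stability.

**Fact 4.1.** *If every optimal center is farther than $2r_\tau(x)$ from $x$, then the points of $B(x,r_\tau(x))$ contribute more than τ to $\mathsf{OPT}$.*

*Proof:* Each of these points is farther than $r_\tau(x)$ from every optimal center, and there are at least $\tau/r_\tau(x)^p$ of them. ∎

**Claim 4.2.** $|Q|\le k+2000/\beta$.

*Proof:* If $x$ joined $Q$ after $y$, then $d(x,y)>4r(x)\ge2r(x)+2r(y)$. So each optimal center is within $2r(y)$ of at most one $y\in Q$, and Fact 4.1 applies to all but at most k members of $Q$. The balls $B(y,r(y))$, $y\in Q$, are disjoint. Hence $|Q|-k\le\mathsf{OPT}/\lambda\le2000/\beta$. ∎

Next we show that every cheap cluster is found.

**Claim 4.3.** *Let $C=C_i^*$ be a cheap cluster of a β-distributed instance. Then some $y\in Q$ satisfies $T_y\subseteq C$ and $|C\setminus T_y|\le\epsilon|C|/4$.*

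*Proof:* Put $c=c_i^*$ and $\rho=(\lambda/|C|)^{1/p}$. Since $(29\rho)^p\le841\lambda/|C|<\beta\,\mathsf{OPT}/|C|$, Definition 3.2 gives $B(c,29\rho)\subseteq C$. By Markov's inequality, at most $\mathsf{OPT}_i/\rho^p\le\epsilon|C|/4$ points of $C$ lie outside $B(c,\rho)$. It is therefore enough to find $y\in Q$ with

$$B(c,\rho)\subseteq T_y\subseteq B(c,29\rho).$$

Take any $z\in B(c,\rho)$. The ball $B(z,2\rho)$ contains $B(c,\rho)$, so it has at least $|C|/2$ points. As $(2\rho)^p|C|/2\ge\lambda$, we get $r(z)\le2\rho$. The Packing Stage provides some $y\in Q$, possibly $z$ itself, with $r(y)\le r(z)$ and $d(y,z)\le4r(z)$. Thus $r(y)\le2\rho$ and $d(y,c)\le9\rho$, which gives the right-hand inclusion.

In particular $B(y,r(y))\subseteq C$. Hence $r(y)^p|C|\ge\lambda$, that is, $r(y)\ge\rho$. So $T_y\supseteq B(y,10\rho)\supseteq B(c,\rho)$, which is the left-hand inclusion. ∎

The few points that are missed do no harm. The two calculations below are standard; compare [8] for the first and [14] for the second.

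**Claim 4.4.** *Let $C=C_i^*$. If $T\subseteq C$ and $|C\setminus T|\le\epsilon|C|/4$, then $\mu(T)$ is good for $C$.*

*Proof:* Put $a=\mu(T)$, $c=c_i^*$ and $W=C\setminus T$, and note that $|T|\ge|C|/2$.

For k-median we have $\mathrm{cost}(T,a)\le\mathrm{cost}(T,c)\le\mathsf{OPT}_i$. Summing the triangle inequality over $T$ then gives $|T|\,d(a,c)\le2\,\mathsf{OPT}_i$. Moving the center from $c$ to $a$ does not raise the cost of $T$, and it raises the cost of $W$ by at most $|W|\,d(a,c)\le\epsilon\,\mathsf{OPT}_i$.

For k-means, $\sum_{x\in C}(x-c)=0$ gives $|T|(a-c)=-\sum_{x\in W}(x-c)$. By Cauchy–Schwarz, $|T|^2\|a-c\|^2\le|W|\,\mathsf{OPT}_i$. By (1), the move raises the cost of $C$ by

$$|C|\,\|a-c\|^2\le\frac{|C|\,|W|}{|T|^2}\,\mathsf{OPT}_i\le\epsilon\,\mathsf{OPT}_i. \qquad ∎$$

**Theorem 4.5.** *Suppose that the instance is β-distributed, $v$ satisfies (2), and $P$ is complete. Then, for either objective, the algorithm outputs at most k centers of cost at most $(1+\epsilon)\mathsf{OPT}$.*

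*Proof:* By Claim 4.2, $v$ is not discarded and $|Q|\le k+m$. Let $\ell\le m$ be the number of expensive clusters. For each of the $k-\ell$ cheap clusters, keep the entry $\mu(T_y)$ given by Claim 4.3, which is good by Claim 4.4. These points $y$ are distinct, because each lies in its own cluster. Remove the other $|Q|-(k-\ell)\le2m$ entries, and add a good center from $P$ for each expensive cluster. The result has at most k centers, including a good one for every cluster, and the Exchange Stage tries it. ∎

### B. Runtime analysis

For each of the $O(\log n)$ values of $v$, the Exchange Stage evaluates at most

$$(|Q|+1)^{2m}\,(|P|+1)^m \tag{3}$$

solutions. Each evaluation takes polynomial time, as does the rest of the algorithm. Taking $P=S$ and using $|Q|\le n$, we obtain the first part of the theorem.

**Theorem 4.6.** *A β-distributed k-median instance can be $(1+\epsilon)$-approximated deterministically in time $n^{O(1/(\beta\epsilon))}$.*

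## 5. A PTAS for β-distributed Euclidean k-Means Instances

By Theorem 4.5, it remains only to supply a complete pool. Put $t=\lceil2/\epsilon\rceil$. The following fact is due to Inaba et al. [11].

**Fact 5.1.** *Let $C=C_i^*$. At least half of the $|C|^t$ ordered $t$-tuples of points of $C$ have a mean that is good for $C$.*

*Proof:* Let $a$ be the mean of $t$ independent uniform points of $C$. By independence, $\mathbb E\|a-c_i^*\|^2=\mathsf{OPT}_i/(t|C|)$. By (1), the nonnegative quantity $\mathrm{cost}(C,a)-\mathsf{OPT}_i$ has expectation $\mathsf{OPT}_i/t\le\epsilon\,\mathsf{OPT}_i/2$. Now apply Markov's inequality. ∎

So the means of all $n^t$ tuples of data points form a complete pool. To get a pool whose size does not depend on $n$, we need to sample from every cluster, however small it is. The radii let us do this, now with threshold $v$. Define a probability distribution on $S$ by

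$$\pi(x)=\frac{r_v(x)^2}{\sum_{z\in S}r_v(z)^2}.$$

**Lemma 5.2.** *If the instance is β-distributed and $v$ satisfies (2), then $\pi(x)\ge\dfrac{\beta}{90k\,|C_i^*|}$ for every $i$ and every $x\in C_i^*$.*

*Proof:* Put $C=C_i^*$, $c=c_i^*$ and $r=r_v(x)$.

We first bound the numerator. No set of points contributes more than $v$ to $\mathsf{OPT}$, and $c$ is an optimal center nearest to $x$. So Fact 4.1 gives $d(x,c)\le2r$. If $B(x,r)$ contains a point outside $C$, that point is within $3r$ of $c$, and so $9r^2\ge\beta\,\mathsf{OPT}/|C|$. Otherwise $r^2|C|\ge v\ge\mathsf{OPT}$. In both cases $r^2\ge\beta\,\mathsf{OPT}/(9|C|)$.

For the denominator, put $\sigma=\sqrt{2v/|C|}$. By Markov's inequality, at least half of $C$ lies within σ of $c$, and hence within $d(x,c)+\sigma$ of $x$. Since $\sigma^2|C|/2=v$, we get $r\le d(x,c)+\sigma$, and so $r^2\le2d^2(x,c)+4v/|C|$. Summing this over all points of all clusters bounds the denominator by $2\,\mathsf{OPT}+4kv\le10k\,\mathsf{OPT}$. ∎

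**Theorem 5.3.** *A β-distributed Euclidean k-means instance can be $(1+\epsilon)$-approximated*

*(a) deterministically, in time $\mathsf{dim}\cdot n^{O(1/(\beta\epsilon^2))}$;*

*(b) with probability at least $1/2$, in time $\mathsf{dim}\cdot n^2\log n\cdot(k/\beta)^{O(1/(\beta\epsilon^2))}$.*

*Proof:* For (a), use the pool of all $n^t$ means in Theorem 4.5 and in (3).

For (b), put $q=\frac12\left(\frac{\beta}{90k}\right)^t$. For each value of $v$, let $P$ consist of $\lceil\ln(2k)/q\rceil$ means, each of $t$ fresh independent draws from π. Suppose that $v$ satisfies (2), and fix an optimal cluster $C$. By Lemma 5.2, each $t$-tuple of points of $C$ is drawn with probability at least $2q/|C|^t$. By Fact 5.1, each mean is therefore good for $C$ with probability at least $q$. The probability that none is good is at most $1/(2k)$. By a union bound, $P$ is complete with probability at least $1/2$, and then Theorem 4.5 applies.

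Computing and sorting all distances takes time $O(n^2(\mathsf{dim}+\log n))$, and is done once. For each $v$, finding the radii, the set $Q$ and the centers $\mu(T_y)$ takes time $O(n^2\,\mathsf{dim})$. We have $|P|=(k/\beta)^{O(1/\epsilon)}$, and $|Q|=O(k/\beta)$ unless $v$ is discarded. So (3) is $(k/\beta)^{O(1/(\beta\epsilon^2))}$. Each draw from π takes time $O(n)$ and each evaluation takes time $O(nk\,\mathsf{dim})$, which gives the stated bound. ∎

Since $1/\beta\le k^{1/\beta}$, the last factor in (b) is $k^{\mathrm{poly}(1/\epsilon,1/\beta)}$, which is within the bound of [2]. Repeating the algorithm and keeping the cheapest output makes the failure probability as small as desired.

**Corollary 5.4.** *For every constant $\alpha>0$, both objectives have a PTAS on*

- *$(1+\alpha)$ weakly deletion-stable instances,*
- *$(1+\alpha)$-ORSS separable instances, and*
- *$(1+\alpha,\delta)$ approximation-stable instances whose target clusters all have more than $\delta n$ points.*

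*The running times are those of Theorems 4.6 and 5.3 with $\beta=\min\{1,\alpha/2^p\}$. In the last case, a clustering δ-close to the target can be found in polynomial time.*

*Proof:* Apply Claims 3.3 and 3.4. For the last statement, take $\epsilon=\min\{1,\alpha\}$. ∎

## 6. Discussion and Open Problems

Being β-distributed is used in only two places. In Claim 4.3 it gives $B(c,29\rho)\subseteq C$, which is all that the deterministic schemes need. In Lemma 5.2 it keeps the radii within a cluster from being too small. The Packing Stage also needs no knowledge of the expensive clusters, which is why the sampling can be done separately and in a single round.

We have treated only the algorithmic theorem of [2]; the hardness result in that paper is a separate matter. The costly part of our algorithm is the exhaustive Exchange Stage. For metric k-median with a specified set of candidate centers, Gap-ETH rules out a scheme running in time $f(\beta,\epsilon)\,\mathrm{poly}(n)$, as observed in [7]. Our argument does not decide whether Euclidean k-means has such a scheme. Can the radii also tell us which centers to exchange, so that k leaves the base of the power in Theorem 5.3(b)?
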